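# The Price of Interpolation in Proper Multiclass Learning: A Sharp Threshold at $\ln n/n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a proper learner always afford to fit its training data? Asilis, Dughmi, Sharan, Sun, Teng and Wang (2026) showed that in multiclass classification it cannot: any sublinear number of training errors may be forced. Their examples are learned slowly, however, and their upper bound allows order $m^{2/3}$ errors on $m$ examples even for classes learned at rate $1/m$. We determine how the number of necessary training errors depends on the optimal proper learning rate.

First, interpolation has a sharp threshold. Every class with proper rate $c\ln n/n$ for some $c<1$ has an interpolating proper learner, and this fails at $c=1$. More generally, rate $c\ln n/n$ forces exactly $\lfloor c\rfloor$ errors in the worst case. Second, for every slower rate $\rho$ satisfying mild regularity conditions, the worst-case number of errors is $m\rho\big(m\ln(1/\rho(m))\big)$, up to rounding and a factor $1+o(1)$. Third, we determine the trade-off between training and test error. For instance, we exhibit one class with proper rate $(1+o(1))\ln n/n$ on which the best rate attainable with $j$ training errors is $m^{-j/(j+1)+o(1)}$, for every $j\ge0$. The upper bounds come from a randomized bootstrap. The matching examples are built from the hyperbolic pseudomanifolds of Januszkiewicz and Świątkowski.

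## 1 Introduction

The oldest advice in learning theory is to find a hypothesis that explains the data. A realizable classification problem consists of a domain $\mathcal X$, a label set $\mathcal Y$, and a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. The learner sees i.i.d. points labeled by an unknown $h^\star\in\mathcal H$ and must label a fresh point. It is *proper* if it outputs a member of $\mathcal H$, and *interpolating* if its output labels the whole sample correctly. With two labels, every interpolating proper learner succeeds whenever any learner does.

With arbitrary label sets this advice breaks down in stages. Some interpolating proper learners may fail while others succeed (Daniely et al., 2015). All proper learners may fail on a learnable class (Daniely and Shalev-Shwartz, 2014). Most recently, Asilis et al. (2026, Theorem 3.6) found a properly learnable class on which every interpolating proper learner fails. They also proved that $o(m)$ training errors always suffice for proper learning, and that no fixed sublinear bound serves all classes (their Theorems 3.8 and 3.9).

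These results leave room for a much finer picture. Their counterexample, the poisoned first-Cantor class, is difficult for all proper learners: its hard distributions force expected error $\Omega(n^{-1/3})$ on $n$ examples. One might therefore suspect that noninterpolation is only a symptom of slow learning. Their upper bound does not decide the matter, since even for sample complexity of order $1/\varepsilon$ it guarantees no better than order $m^{2/3}$ errors.

**Question 1.** How quickly can a class be properly learned if it has no interpolating proper learner? How many training errors can a given learning rate force?

A learner that fits its sample more closely than an optimal learner would may also pay for this at test time.

**Question 2.** What is the best test error that can be guaranteed within a given budget of training errors?

### 1.1 Results

We answer both questions with matching upper and lower bounds. Write $\varepsilon(n)$ for the optimal worst-case expected error of proper learners on $n$ examples. Write $\varepsilon^{(j)}(m)$ for the same quantity on $m$ examples when at most $j$ training errors are allowed.

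- **The interpolation threshold.** If $\limsup_n n\varepsilon(n)/\ln n<1$, then the class has an interpolating proper PAC learner (Corollary 3.2). The constant $1$ is optimal: there is a class with $\varepsilon(n)=(1+o(1))\ln n/n$ and no such learner (Corollary 5.2). Below the threshold, the worst-case price of interpolation is exponential. Proper rate $d/n$ implies interpolating rate $de^{d+1}/m$, and $e^{d-O(\sqrt d)}/m$ can be necessary (Corollary 4.5).

- **The number of training errors at each rate.** For a regular rate $\rho(n)\ge\ln n/n$, put $\kappa_\rho(m)=m\rho\big(m\ln(1/\rho(m))\big)$. Every class with proper rate $(1+o(1))\rho$ can be properly learned with $(1+o(1))\kappa_\rho(m)$ training errors (Theorem 3.3). For one such class, every proper PAC learner can be forced to make $\lfloor\kappa_\rho(m)\rfloor$ errors with probability $1-o(1)$ (Theorem 5.1). For example:

  | Proper rate | Worst-case number of necessary training errors |
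  |---|---|
  | $c\ln n/n$, $c>0$ | exactly $\lfloor c\rfloor$ |
  | $(\ln n)^\beta/n$, $\beta>1$ | $(1+o(1))(\ln m)^{\beta-1}$ |
  | $n^{-\beta}$, $0<\beta<1$ | $(1+o(1))\,m^{1-\beta}/(\beta\ln m)^{\beta}$ |
  | $1/\ln n$ | $(1+o(1))\,m/\ln m$ |

- **Training error against test error.** With $m$ examples, one can bring the training error down to about $\varepsilon(\lambda m)$ at the cost of test error about $e^\lambda\varepsilon(\lambda m)$ (Theorem 3.1). On the classes of Theorem 5.1, a factor $e^{\lambda-O(\sqrt\lambda)}$ is unavoidable. In particular, at rate $c\ln n/n$ and for fixed $j>c-1$, the worst case is
$$\varepsilon^{(j)}(m)=m^{\frac{c}{j+1}-1+o(1)}.$$

Our counterexamples are countable, closed, and of pointwise finite range, as are the noninterpolation examples of Asilis et al. (2026). Their proper rates are attained by deterministic learners, and the lower bounds hold against randomized learners. The general upper bounds of Section 3 use randomization, whereas the weaker bound of Asilis et al. does not.

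### 1.2 Techniques

**An oversized bootstrap.** Draw $\lambda m$ examples with replacement from an $m$-sample and give them to a proper learner. The learner treats the empirical distribution as the truth, so its expected *training* error is at most $\varepsilon(\lambda m)$. About an $e^{-\lambda}$ fraction of the sample is never drawn, and these points behave like test points. Thus the test error is at most $e^\lambda\varepsilon(\lambda m)$. When $\varepsilon(n)=c\ln n/n$, taking $\lambda$ just below $\ln m$ gives about $c$ training errors and vanishing test error. Most of our work goes into showing that this calculation cannot be improved.

**Poison that follows the sample.** In the poisoned first-Cantor class, each safe hypothesis errs on one of a fixed set of markers. A marginal can make all the markers heavy, which slows learning. To reach rate $\ln n/n$, we let the learner sacrifice any sample point it likes, while ensuring that it must sacrifice some sample point.

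We take the points to be vertices of a graph and the hard targets to be large cliques. For every vertex $u$ we add a hypothesis that is correct on the neighbors of $u$ and wrong at $u$ itself. If $u$ lies in the sample, this hypothesis covers all of the target clique except $u$. Using common neighborhoods of $k$ vertices forces $k$ errors in the same way.

**Graphs without induced squares.** Two things could go wrong. A vertex outside the sample might have an equally useful neighborhood, which would allow interpolation. Also, the new hypotheses are themselves possible targets and might be hard to learn. Both problems disappear if the graph has no induced 4-cycle, for then the common neighbors of two nonadjacent vertices form a clique. This limits what an unseen vertex can cover. It also means that one non-edge in the sample leaves only a short list of candidate targets.

### 1.3 Related work

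**Proper learning and interpolation.** The closest work is Asilis et al. (2026). We borrow their poisoned fallbacks, their use of tags, and their way of joining finite blocks into a closed class. Private labels come from the first Cantor class (Daniely et al., 2015; Daniely and Shalev-Shwartz, 2014). In the general learning setting, Shalev-Shwartz et al. (2010) showed that exact empirical risk minimization can fail on learnable problems, while some approximate minimizer succeeds. For binary classes of finite projection number, Bousquet et al. (2020) gave a proper learner with optimal dependence on the accuracy. They also gave an interpolating variant that loses one further factor of that number.

**Resampling.** Running a learner on draws from an empirical distribution is the standard reduction from expected to transductive error, where it costs a factor of $e$ (Daniely and Shalev-Shwartz, 2014; Asilis et al., 2024). Theorem 3.1 uses that argument with a larger resample and a rejection step. The union bound over parts of the sample in Theorem 4.3 follows the analysis of stable compression by Bousquet et al. (2020).

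**Hyperbolic complexes.** The graphs we use are due to Januszkiewicz and Świątkowski (2003). Brukhim et al. (2022) brought them into learning theory to construct an unlearnable class of Natarajan dimension one. Here they produce classes that are properly learnable at a nearly linear rate. Our Lemma A.2 extends the usual counting argument for pseudo-cubes (Daniely and Shalev-Shwartz, 2014) to vertex neighborhoods.

## 2 Preliminaries

A **realizable pair** $(D,h^\star)$ consists of a distribution $D$ on $\mathcal X$ and a target $h^\star\in\mathcal H$. The population loss of $h$ is $L_D(h)=\mathbb P_{x\sim D}[h(x)\ne h^\star(x)]$. Its empirical loss on an $m$-sample $S$ is denoted $\widehat L_S(h)$, so it makes $m\widehat L_S(h)$ **training errors**. Learners may be randomized. We adopt the usual measurability conventions, which are vacuous for our countable examples.

### 2.1 Learning rates

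The **risk** of a learner $A$ at size $m$ is the supremum of $\mathbb E\,L_D(A(S))$ over realizable pairs, where $S\sim D^m$ is labeled by $h^\star$. A learner is PAC exactly when its risk tends to zero.

Let $\varepsilon(m)$ be the infimum of the risk over proper learners. For an integer $j\ge0$, let $\varepsilon^{(j)}(m)$ be the infimum over proper learners that make at most $j$ training errors on every realizable $m$-sample. Thus an interpolating proper PAC learner exists exactly when $\varepsilon^{(0)}(m)\to0$.

**Definition 2.1.** Let $\rho:[n_0,\infty)\to(0,1)$ and put $g(n)=n\rho(n)$. We call $\rho$ a **regular rate** if:

1. $\rho$ is nonincreasing and tends to zero;
2. $g$ is nondecreasing and $g(n)\ge\ln n$;
3. either $g(n)/\ln^2n\to\infty$, or $g(n/\ln^2n)/g(n)\to1$.

For such a rate, define $\ell_m=\ln(1/\rho(m))$ and $\kappa_\rho(m)=m\rho(m\ell_m)$.

All rates in the table of Section 1.1 are regular, provided $c\ge1$.

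### 2.2 Topological conditions

A class is **closed** if it contains every function that agrees, on each finite set, with some member of the class. It has **pointwise finite range** if $\{h(x):h\in\mathcal H\}$ is finite for every $x$.

### 2.3 Graphs without induced squares

We use one deep result, in the form stated by Brukhim et al. (2022, Theorem 45).

**Theorem 2.2** (Januszkiewicz and Świątkowski, 2003). *For every integer $N\ge2$ there is a finite group $K$ with subgroups $K_1,\dots,K_N$ such that:*

1. *$\bigcap_{j\ne i}K_j\not\subseteq K_i$ for every $i$;*
2. *the graph on the cosets $aK_i$ ($a\in K$, $i\in[N]$), in which distinct cosets are adjacent when they intersect, has no induced 4-cycle.*

Call this graph $G_N$ and its vertex set $V_N$. The sets $\{aK_1,\dots,aK_N\}$ are its **chambers**. We write $\Gamma(u)$ for the set of neighbors of $u$, which excludes $u$, and $\Gamma(Q)=\bigcap_{u\in Q}\Gamma(u)$.

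**Lemma 2.3.** *Chambers are cliques of size $N$, and the following hold.*

- **(G1)** *Every clique has at most $N$ vertices.*
- **(G2)** *The common neighbors of two distinct nonadjacent vertices form a clique.*
- **(G3)** *For every chamber $b$ and $v\in b$, there is $v'\ne v$ such that $(b\setminus\{v\})\cup\{v'\}$ is a chamber.*

*Proof.* The subgroups are distinct by the first condition, so $aK_1,\dots,aK_N$ are $N$ distinct cosets containing $a$. Distinct cosets of one subgroup are disjoint, which gives (G1). A failure of (G2) is an induced 4-cycle. For (G3) with $v=aK_i$, replace $a$ by $as$, where $s\in\big(\bigcap_{j\ne i}K_j\big)\setminus K_i$. ∎

## 3 Fast Proper Learning Limits Training Error

All of our general upper bounds follow from one inequality.

**Theorem 3.1.** *For every class and all integers $m,n\ge1$ and $j\ge0$ with $m\varepsilon(n)<j+1$,*
$$\varepsilon^{(j)}(m)\le\frac{e^{n/m}\,\varepsilon(n)}{1-m\varepsilon(n)/(j+1)}.$$

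*Proof.* Let $A$ be a proper learner with risk $\alpha<(j+1)/m$ at size $n$. Given an $m$-sample $S$, let $B(S)$ be the output of $A$ on $n$ independent uniform draws from the entries of $S$.

**Training error.** The empirical distribution of a realizable sample is realizable. Hence $\mathbb E\,\widehat L_S(B(S))\le\alpha$ for every fixed realizable $S$. By Markov's inequality, $B(S)$ makes at most $j$ training errors with probability at least $p:=1-m\alpha/(j+1)>0$.

**Test error.** Fix a realizable pair and draw $S^+\sim D^{m+1}$. Run $A$ on $n$ independent uniform draws from the entries of $S^+$, obtaining $h$. As before, $\mathbb E\,\widehat L_{S^+}(h)\le\alpha$. By symmetry, $h$ misclassifies the last entry of $S^+$ with probability at most $\alpha$.

The last index is never drawn with probability $(1+1/m)^{-n}\ge e^{-n/m}$. Conditional on this event, $h$ is distributed as $B(S)$ for $S\sim D^m$, and the last entry is an independent test point. Therefore $\mathbb E\,L_D(B(S))\le e^{n/m}\alpha$.

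**Rejection.** Rerun $B$ on the same $S$ until its output makes at most $j$ training errors. For each realizable $S$, this conditions on an event of probability at least $p$. It thus multiplies the expected population loss by at most $1/p$. Letting $\alpha$ approach $\varepsilon(n)$ completes the proof. ∎

**Corollary 3.2.** *The following hold for every class.*

1. *If $j=\lfloor2m\varepsilon(m)\rfloor$, then $\varepsilon^{(j)}(m)\le2e\,\varepsilon(m)$.*
2. *If $d$ is a positive integer and $\varepsilon(n)\le d/n$ for all $n$, then $\varepsilon^{(0)}(m)\le de^{d+1}/m$ for all $m$.*
3. *If $\limsup_n n\varepsilon(n)/\ln n\le c<j+1$, then $\varepsilon^{(j)}(m)\le m^{c/(j+1)-1+o(1)}$. In particular, some proper PAC learner makes at most $\lfloor c\rfloor$ training errors.*

*Proof.* For the first two claims, take $n=m$ and $n=(d+1)m$ in Theorem 3.1. For the third, fix $\beta>c/(j+1)$ and take $n=\lceil\beta m\ln m\rceil$. Then $\limsup_m m\varepsilon(n)\le c/\beta<j+1$, so $\varepsilon^{(j)}(m)=O(m^{\beta-1})$. ∎

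**Theorem 3.3.** *Let $\rho$ be regular, and suppose $\varepsilon(n)\le(1+o(1))\rho(n)$. Then some proper PAC learner makes at most $(1+o(1))\kappa_\rho(m)$ training errors on every realizable $m$-sample.*

*Proof.* Write $\ell=\ell_m$, which tends to infinity, and set $n=\lfloor m(\ell-2\ln\ell)\rfloor$. For large $m$ we have $m\le n\le m\ell$. Choose $\delta_m\to0$ with $\varepsilon(n)\le(1+\delta_m)\rho(n)$, and put
$$j=\lfloor(1+1/\ell)(1+\delta_m)\,m\rho(n)\rfloor.$$
The denominator in Theorem 3.1 is at least $1/(\ell+1)$. Since $\rho(n)\le\rho(m)=e^{-\ell}$,
$$\varepsilon^{(j)}(m)\le(1+\delta_m)\frac{\ell+1}{\ell^2}\longrightarrow0.$$
Finally, $g$ is nondecreasing, so $m\rho(n)\le(m\ell/n)\,\kappa_\rho(m)=(1+o(1))\kappa_\rho(m)$. ∎

## 4 A Class That Poisons Its Own Sample

We now construct the finite blocks from which all our examples are assembled. A block has a clique size $N$, a number $k$ of errors to be forced, and a number $T$ of tags. The tags make a large block easy to learn from small samples.

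**Definition 4.1** (Poisoned link class). Let $\mathcal T$ be a set of integer triples $\tau=(N,k,T)$ with $N\ge2$, $1\le k\le N$ and $T\ge1$. The block of $\tau$ is
$$X_\tau=(V_N\cup\{\circ\})\times[T],$$
where $\circ$ is an extra symbol that is not a vertex. The second coordinate is the **tag**. The domain is the disjoint union of the blocks.

Each hypothesis $h$ of block $\tau$ is specified by a **public region** $F(h)\subseteq X_\tau$. It predicts the common label $\star$ on $F(h)$, its own private label on $X_\tau\setminus F(h)$, and the background label $\bot$ outside $X_\tau$. There are three kinds.

- For each clique $C$ of $G_N$, possibly empty, the **clique hypothesis** $h_C$ has public region $(C\cup\{\circ\})\times[T]$.
- For each clique $Q$ of size $k$, the **link hypothesis** $f_Q$ has public region $(\Gamma(Q)\cup\{\circ\})\times[T]$.
- For each $t\in[T]$, the **tag hypothesis** $s_t$ has public region $(V_N\cup\{\circ\})\times([T]\setminus\{t\})$.

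The class $\mathcal H(\mathcal T)$ consists of these hypotheses, for all $\tau\in\mathcal T$, together with the all-$\bot$ hypothesis $h_\bot$.

The poison lies in the fact that $\Gamma(Q)$ is disjoint from $Q$.

**Lemma 4.2.** *The class $\mathcal H(\mathcal T)$ is countable, closed, and has pointwise finite range.*

*Proof.* There are countably many blocks, each with finitely many points and hypotheses. This gives the first and last claims.

Suppose $f$ agrees with some hypothesis on each finite set, and $f(x)\ne\bot$ for some $x\in X_\tau$. Restricting to pairs $\{x,x'\}$ shows that $f=\bot$ outside $X_\tau$. Restricting to $X_\tau$ then shows that $f$ is a hypothesis of that block. If there is no such $x$, then $f=h_\bot$. ∎

### 4.1 The class is properly learned at a fast rate

For $\tau=(N,k,T)$, let $\lambda_\tau$ be the least real $\lambda\ge100$ with $N\le ke^{\lambda-4\sqrt\lambda}$. Thus $\lambda_\tau=(1+o(1))\ln(N/k)$ as $N/k\to\infty$. Define
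$$d_\tau=\max\{k\lambda_\tau,\ln T\},\qquad \varphi_\tau(r)=\min\left\{\frac{d_\tau}{r},\ \left(\sqrt{\frac1T}+\sqrt{\frac{1+\ln(r+1)}{r}}\right)^2\right\}.$$

**Theorem 4.3.** *The class $\mathcal H(\mathcal T)$ has a deterministic proper learner whose expected error on $r$ examples is at most $\varphi_\tau(r)+9/r$, for every marginal and every target in block $\tau$. It learns $h_\bot$ exactly.*

*Proof.* If every label is $\bot$, the learner outputs $h_\bot$. If a private label appears, it outputs the owner of that label, which is the target. Otherwise, call the sample *unresolved*. Its $\star$-labeled examples identify the block $\tau$, and the learner outputs a hypothesis $\hat h$ of that block by one of two rules. Ties are broken in a fixed order.

**Reduction to uncovered mass.** Fix $D$ and a target $h^\star$ in block $\tau$. Let $U=D(X_\tau\setminus F(\hat h))$ on unresolved samples, and $U=0$ otherwise. On an unresolved sample, the loss is at most $U+D(X_\tau\setminus F(h^\star))$, and the sample has missed $X_\tau\setminus F(h^\star)$. On an all-$\bot$ sample, the loss is $D(X_\tau)$, and the sample has missed $X_\tau$. Since $p(1-p)^r\le1/(er)$ for $p\in[0,1]$, the expected loss is at most $\mathbb E\,U+1/r$.

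We give one rule for each term of $\varphi_\tau(r)$. The learner uses the rule whose term is smaller.

**The tag rule.** Put $T'=\min\{T,r+1\}$. Output $s_t$, where $t\in[T']$ is a least frequent tag among the sampled points of $X_\tau$. This tag occurs at most $a:=r/T$ times; when $T'=r+1$ it does not occur at all.

By the binomial tail bound of Lemma A.1 and a union bound over $[T']$, for every $y\ge0$,
$$\mathbb P\left[rU>\left(\sqrt a+\sqrt{\ln T'+y}\right)^2\right]\le e^{-y}.$$
So $rU$ is stochastically dominated by $(\sqrt a+\sqrt{\ln T'+Y})^2$, where $Y$ is a standard exponential variable. This expression is concave in $Y$. Jensen's inequality gives $\mathbb E[rU]\le(\sqrt a+\sqrt{\ln T'+1})^2$, which yields the second term of $\varphi_\tau(r)$.

**The graph rule.** We show that $\mathbb E\,U\le(d_\tau+8)/r$ can be achieved. If $r<d_\tau$, any output in the block achieves this, so assume $r\ge d_\tau$. Put $\theta=\sqrt{\lambda_\tau}\ge10$ and $q=\lceil\theta\rceil$. Split the $r$ positions into $q$ consecutive parts of size $\lfloor r/q\rfloor$ or $\lceil r/q\rceil$. Since $r\ge\theta^2$, each part has at least $2r/(3\theta)$ positions, and any two parts together have at most $3r/\theta$.

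Let $R\subseteq V_N$ be the set of vertices occurring in the sampled points of $X_\tau$. Let $R_0$ be the set of those occurring before the last part. Apply the first case that holds.

1. If some tag $t$ does not occur among the sampled points of $X_\tau$, output $s_t$.
2. If $R$ is not a clique, output a link hypothesis consistent with the sample.
3. If $|R\setminus R_0|\ge k$, output $f_Q$ for a $k$-subset $Q\subseteq R\setminus R_0$.
4. Otherwise, output $h_R$.

In Case 2 the target is neither a tag hypothesis nor a clique hypothesis, so a consistent link hypothesis exists. In Cases 3 and 4 the set $R$ is a clique, so the outputs belong to the class.

For $Z\subseteq V_N$, abbreviate $D(Z\times[T])$ to $D(Z)$. Define $W=D(Q)$ in Case 3 and $W=U$ otherwise. In Case 3, any vertex outside $Q\cup\Gamma(Q)$ is distinct from and nonadjacent to some member of $R$. Hence, always,
$$U\le W+\mathbf 1\{R\text{ is a clique}\}\cdot D\big(\{v:R\cup\{v\}\text{ is not a clique}\}\big).$$
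The expectation of the last term is the probability that the vertices in $r+1$ draws fail to form a clique while those in the first $r$ do form one. If a sequence contains a nonadjacent pair, only deleting one of those two positions can make it a clique. By exchangeability, this probability is at most $2/(r+1)$. It remains to prove $\mathbb E[rW]\le d_\tau+6$.

**Tail bounds in the four cases.** Let $x=d_\tau+y$ with $y\ge0$. We bound the probability that $W>x/r$ and a given case occurs. We may assume $x<r$.

In Case 1, a tag of mass greater than $x/r$ has been missed. This has probability at most $Te^{-x}\le e^{-y}$.

In Case 2, some two parts together contain distinct nonadjacent vertices. Fix two parts, condition on their contents, and suppose they contain such a pair $v,w$. Every consistent $f_Q$ has $Q\subseteq\Gamma(v)\cap\Gamma(w)$. By (G1) and (G2), this leaves at most $\binom Nk$ candidates. A candidate whose uncovered mass exceeds $x/r$ is consistent with the remaining positions with probability at most $e^{-(1-3/\theta)x}$.

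In Case 3, condition on the last part, which must contain at most $N$ distinct vertices by (G1). This again leaves at most $\binom Nk$ candidates for $Q$. A candidate of mass greater than $x/r$ is missed by the earlier parts with probability at most $e^{-(1-3/\theta)x}$.

Now $\binom Nk\le(eN/k)^k\le e^{k(1+\theta^2-4\theta)}$ and $x\ge k\theta^2+y$. Cases 2 and 3 therefore contribute at most
$$\left(\binom q2+1\right)\binom Nk e^{-(1-3/\theta)x}\le q^2e^{k(1-\theta)}e^{-y/2}\le e^{-y/2},$$
where the last step uses $(\theta+1)^2\le e^{\theta-1}$ for $\theta\ge10$.

In Case 4, $W=D(V_N\setminus R)$. For each position $i$ in the last part, set $Y_i=1$ if draw $i$ reveals a new vertex, or if the vertices unseen before draw $i$ have total mass at most $x/r$. Otherwise set $Y_i=0$. Given the past, $Y_i=1$ has probability at least $x/r$, so $2^{-Y_i}$ has conditional expectation at most $1-x/(2r)$. If Case 4 occurs with $W>x/r$, then $\sum_iY_i=|R\setminus R_0|<k$. By Markov's inequality applied to $2^{-\sum_iY_i}$, this has probability at most
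$$2^k\left(1-\frac{x}{2r}\right)^{2r/(3\theta)}\le\left(2e^{-\theta/3}\right)^ke^{-y/(3\theta)}\le2e^{-\theta/3}e^{-y/(3\theta)}.$$

Integrating these bounds over $y\ge0$ gives
$$\mathbb E[rW]\le d_\tau+1+2+6\theta e^{-\theta/3}\le d_\tau+6.\qquad∎$$

### 4.2 Accurate proper learners make $k$ training errors

**Theorem 4.4.** *Let $(N,k,T)\in\mathcal T$ and $m\ge N$. Suppose that $T=1$ or $T\le m/(\sqrt k+\sqrt{2\ln m})^2$. Then $\mathcal H(\mathcal T)$ satisfies*
$$\varepsilon^{(k-1)}(m)\ge\frac{N}{32m}.$$
*If moreover $N=m$, then for every proper learner with risk $\alpha$ at size $m$, some realizable pair forces at least $k$ training errors with probability at least $1-32\alpha-17/m$.*

*Proof.* We average over a random target.

**The hard distribution.** Choose a chamber $b$ uniformly and take the target $h_b$. Under $D_b$, the first coordinate equals each vertex of $b$ with probability $1/m$, and equals $\circ$ with the remaining probability $1-N/m$. The tag is uniform and independent. Every sampled label is $\star$.

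Let $R$ be the set of sampled vertices and put $M=N-|R|$. All chambers containing $R$ give the sample the same likelihood. So, conditional on the sample and the learner's output, $b$ is uniform among these chambers.

Let $\mathcal E$ be the event that every tag occurs at least $k$ times. It is certain if $T=1$. Otherwise Lemma A.1 gives $\mathbb P(\mathcal E^c)\le Tm^{-2}\le1/m$. The event $\mathcal E$ is independent of $M$.

**Outputs with few training errors.** Fix a proper learner with risk $\alpha$, and let $\mathcal F$ be the event that it makes fewer than $k$ training errors. The following outputs are impossible on $\mathcal E\cap\mathcal F$.

- The hypothesis $h_\bot$ and those of other blocks, which make $m\ge k$ errors.
- Any tag hypothesis $s_t$, which errs at every occurrence of $t$.
- Any link hypothesis $f_Q$ with $Q\subseteq R$, which errs at each of the $k$ vertices of $Q$.

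Thus the output is a clique hypothesis, or a link hypothesis $f_Q$ with some $u\in Q\setminus R$. The vertices in its public region lie in a clique or in $\Gamma(u)$, respectively. By Lemma A.2, it misses at least $M/4$ vertices of $b$ in conditional expectation. Each has mass $1/m$, so
$$\alpha\ge\mathbb E\left[\mathbf 1_{\mathcal E\cap\mathcal F}\cdot\frac{M}{4m}\right].\tag{1}$$

**Averaging.** As $m\ge2$, we have $\mathbb EM=N(1-1/m)^m\ge N/4$ and $\mathbb P(\mathcal E)\ge1/2$. If $\mathcal F$ always holds, then (1) gives $\alpha\ge N/(32m)$.

Now let $N=m$. Given $b$, the variable $M$ is a sum of $m$ pairwise negatively correlated indicators, so its variance is at most $m/4$. Chebyshev's inequality gives $\mathbb P[M<m/8]\le16/m$. By (1),
$$\mathbb P(\mathcal F)\le32\alpha+\mathbb P(\mathcal E^c)+\mathbb P[M<m/8]\le32\alpha+17/m.$$
The same bound holds for some fixed chamber $b$. ∎

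A single block already shows that the exponential loss in Corollary 3.2(2) is necessary, including the base of the exponential.

**Corollary 4.5.** *For every integer $d\ge109$ there are a finite class and an integer $N=e^{d-O(\sqrt d)}$ such that $\varepsilon(n)\le d/n$ for all $n$, while $\varepsilon^{(0)}(m)\ge N/(32m)$ for all $m\ge N$.*

*Proof.* Put $\lambda=d-9$ and $N=\lfloor e^{\lambda-4\sqrt\lambda}\rfloor$. Apply Theorems 4.3 and 4.4 to $\mathcal T=\{(N,1,1)\}$. ∎

## 5 The Exact Price of Fitting the Sample

We now join blocks whose learning curves all lie, asymptotically, below a prescribed rate $\rho$. The resulting class is extremal for Theorems 3.1 and 3.3 at once.

**Theorem 5.1.** *For every regular rate $\rho$ there is a countable, closed class $\mathcal H_\rho$ of pointwise finite range with the following properties.*

1. *Its optimal proper risk is $\varepsilon(n)=(1+o(1))\rho(n)$, and a deterministic learner attains this rate.*
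2. *For all sufficiently large $m$, every real $\lambda\in[100,2\ln m]$, and every integer $j\ge0$ with $j+1\le m\rho(\lambda m)$,*
$$\varepsilon^{(j)}(m)\ge\frac1{128}\min\left\{1,\ e^{\lambda-4\sqrt\lambda}\rho(\lambda m)\right\}.$$
3. *For all sufficiently large $m$, we have $\varepsilon^{(j)}(m)\ge1/32$ whenever $j+1\le\kappa_\rho(m)$. Moreover, for every proper PAC learner there are realizable pairs $(D_m,h_m^\star)$ under which it makes at least $\lfloor\kappa_\rho(m)\rfloor$ training errors with probability $1-o(1)$.*

*Proof.* We construct the class, prove the two lower bounds, and then determine its proper rate.

**Construction.** Fix a large $m_0$. For each integer $m\ge m_0$ and real $\lambda\in[100,2\ln m]$, put
$$k=\lfloor m\rho(\lambda m)\rfloor,\qquad T=\left\lfloor\frac{m}{(\sqrt k+\sqrt{2\ln m})^2}\right\rfloor.$$
Whenever $k\ge1$, place in $\mathcal T$ the triple
$$\left(\min\{m,\lfloor ke^{\lambda-4\sqrt\lambda}\rfloor\},\ k,\ T\right).\tag{2}$$
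For $\lambda=\ell_m$, also place in $\mathcal T$ the triple
$$(m,\ k,\ T).\tag{3}$$
Set $\mathcal H_\rho=\mathcal H(\mathcal T)$.

These triples are valid when $m_0$ is large. Indeed, $k\le m\rho(m)=o(m)$, so $k\le m$ and $T\to\infty$ uniformly in $\lambda$. Also $100\le\ell_m\le\ln m$, and so $\kappa_\rho(m)=g(m\ell_m)/\ell_m\ge1$. All entries of a triple are at most $m$, so each $m$ contributes finitely many triples. Lemma 4.2 gives countability and the topological properties.

**The lower bounds.** Apply Theorem 4.4 to the triple (2), and use $\lfloor z\rfloor\ge z/2$ for $z\ge1$ twice. This gives the second claim. Applying Theorem 4.4 to the triple (3) gives the third, because the risk of a PAC learner tends to zero.

**The proper rate is at most $\rho$.** Consider a triple $\tau$ arising from $(m,\lambda)$, and put $n=\lambda m$. We claim that
$$\varphi_\tau(r)\le(1+o(1))\rho(r)\quad\text{as }\min\{m,r\}\to\infty,\tag{4}$$
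uniformly in $\lambda$.

For the triple (2) we have $\lambda_\tau\le\lambda$. For the triple (3), monotonicity of $g$ gives $\rho(m\ell_m)\ge\rho(m)/\ell_m$. Hence $N/k\le2\ell_me^{\ell_m}$, and so $\lambda_\tau\le(1+o(1))\lambda$. In both cases $k\lambda\le g(n)$ and $\ln T\le\ln n\le g(n)$. It follows that
$$d_\tau\le(1+o(1))g(n).$$
If $r\ge n$, then $g(n)\le g(r)$, and the first term of $\varphi_\tau$ proves (4). For $r<n$ we consider the two alternatives in Definition 2.1(3).

Suppose $g$ grows faster than $\ln^2$. Then $k\ge g(m)/(4\ln m)=\omega(\ln m)$, so
$$1/T=(1+o(1))k/m\le(1+o(1))\rho(n)\le(1+o(1))\rho(r).$$
Also $(1+\ln(r+1))/r=o(\rho(r))$. The second term of $\varphi_\tau$ proves (4).

Suppose instead that $g(n')/g(n)\to1$, where $n'=n/\ln^2n$. If $r\ge n'$, then $d_\tau\le(1+o(1))g(r)$, and the first term of $\varphi_\tau$ suffices. If $r<n'$, then $\rho(r)\ge\rho(n')=(1-o(1))\rho(n)\ln^2n$, whereas
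$$1/T=O(k\ln m/m)=O(\rho(n)\ln n).$$
Thus $1/T=o(\rho(r))$. Since $g(r)\ge\ln r$, we also have $(1+\ln(r+1))/r\le(1+o(1))\rho(r)$. The second term of $\varphi_\tau$ again proves (4).

Now fix $\eta>0$. By (4), all but finitely many triples satisfy $\varphi_\tau(r)\le(1+\eta)\rho(r)$ for all $r$ beyond a common threshold. The remaining triples have $\varphi_\tau(r)=O(1/r)=o(\rho(r))$. The deterministic learner of Theorem 4.3 therefore has risk at most $(1+o(1))\rho(r)$.

**The proper rate is at least $\rho$.** Fix $\eta\in(0,1/3)$, and choose a constant $\lambda\ge100$ with
$$e^{\lambda-4\sqrt\lambda}/128>e^{(1-\eta)\lambda}/\eta.$$
Suppose $\varepsilon(n)\le(1-3\eta)\rho(n)$ for arbitrarily large $n$. For such $n$, put $m=\lceil n/((1-\eta)\lambda)\rceil$ and $k=\lfloor m\rho(\lambda m)\rfloor$.

We have $m\rho(\lambda m)\ge g(n)/\lambda=(1-\eta-o(1))\,m\rho(n)$, and this tends to infinity. Thus $k\ge(1-2\eta)m\rho(n)$ for large $n$, and so $m\varepsilon(n)\le(1-\eta)k$. In particular, $\varepsilon(n)\le\rho(\lambda m)$. Theorem 3.1 now gives
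$$\varepsilon^{(k-1)}(m)\le e^{(1-\eta)\lambda}\rho(\lambda m)/\eta.$$
Since $\rho(\lambda m)\to0$, this contradicts the second claim for large $n$. Hence $\varepsilon(n)\ge(1-o(1))\rho(n)$. ∎

At logarithmic rates, each additional training error changes the exponent of the learning curve.

**Corollary 5.2.** *For every real $c\ge1$ there is a countable, closed class of pointwise finite range with $\varepsilon(n)=(c+o(1))\ln n/n$ such that, for each fixed integer $j\ge0$:*

- *if $j<\lfloor c\rfloor$, then $\varepsilon^{(j)}(m)\ge1/32$ for all sufficiently large $m$;*
- *if $j\ge\lfloor c\rfloor$, then $\varepsilon^{(j)}(m)=m^{c/(j+1)-1+o(1)}$.*

*In particular, the class for $c=1$ can be properly learned with one training error, but has no interpolating proper PAC learner.*

*Proof.* Take $\mathcal H_\rho$ with $\rho(n)=c\ln n/n$. For large $m$ we have $\kappa_\rho(m)=c\ln(m\ell_m)/\ell_m\ge c$, so Theorem 5.1(3) gives the first claim.

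If $j\ge\lfloor c\rfloor$, the upper bound is Corollary 3.2(3). For the lower bound take $\lambda=c\ln m/(j+1)$, which lies in $[100,2\ln m]$ for large $m$. Then $m\rho(\lambda m)=c\ln(\lambda m)/\lambda\ge j+1$. Theorem 5.1(2) gives
$$\varepsilon^{(j)}(m)\ge\frac{e^{\lambda-4\sqrt\lambda}}{128m}=m^{c/(j+1)-1-o(1)}.\qquad∎$$

Asilis et al. (2026, Remark 3.10) observe that an optimal learner *may* make many training errors, by misbehaving on rare samples. We can now say how many it *must* be allowed. Corollary 3.2(1) shows that $2m\varepsilon(m)$ errors always suffice to come within a constant factor of the optimal proper risk. This order cannot be lowered.

**Corollary 5.3.** *For the class $\mathcal H_\rho$, if $j_m=o(m\varepsilon(m))$, then $\varepsilon^{(j_m)}(m)/\varepsilon(m)\to\infty$.*

*Proof.* Fix $\lambda\ge100$. We have $m\rho(\lambda m)\ge g(m)/\lambda$, which eventually exceeds $j_m+1$. The first two parts of Theorem 5.1 give
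$$\liminf_m\frac{\varepsilon^{(j_m)}(m)}{\varepsilon(m)}\ge\frac{e^{\lambda-4\sqrt\lambda}}{128\lambda}.$$
Let $\lambda\to\infty$. ∎

## 6 Conclusion

The worst-case number of training errors needed for proper learning is determined by the proper learning rate, and an oversized bootstrap attains it. Interpolation is always possible at rate $c\ln n/n$ with $c<1$, and it can be impossible at $c=1$. Noninterpolation is therefore not merely a symptom of slow learning.

Two questions remain. Our general upper bounds use randomization, and we do not know whether they can be attained deterministically when the given learner is deterministic. Our blocks also use very many labels, and it would be interesting to determine the price of interpolation as a function of the size of a finite label set.

## Appendix A. Auxiliary Lemmas

### A.1 A binomial lower tail

**Lemma A.1.** *If $X$ is binomial with mean $\mu$ and $0\le a\le\mu$, then $\mathbb P[X\le a]\le e^{-(\sqrt\mu-\sqrt a)^2}$.*

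*Proof.* For $a=0$, use $\mathbb P[X=0]\le e^{-\mu}$. For $a>0$, the Chernoff bound gives $\mathbb P[X\le a]\le\exp(-\mu+a+a\ln(\mu/a))$. Now apply $\ln(\mu/a)\le2(\sqrt{\mu/a}-1)$. ∎

### A.2 The hidden-chamber lemma

The lower bound in Theorem 4.4 rests on the fact that neither a clique nor the neighborhood of an unseen vertex can cover nearly all of the unseen part of a chamber.

**Lemma A.2.** *Let $R\subseteq V_N$ be contained in some chamber, and let $b$ be uniform among the chambers containing $R$. Let $Z$ be a fixed clique, or the neighborhood $\Gamma(u)$ of a fixed vertex $u\notin R$. Then*
$$\mathbb E\,|b\setminus Z|\ge\frac{N-|R|}{4}.$$

*Proof.* Consider all pairs $(b,v)$ in which $b$ is a chamber containing $R$ and $v\in b\setminus R$. Each such chamber occurs in $N-|R|$ pairs. It suffices to show that $v\notin Z$ for at least a quarter of the pairs.

Group the pairs according to $\sigma=b\setminus\{v\}$, a set that contains $R$. By (G3), each group has at least two pairs. By (G1), the vertices $v$ within a group are pairwise nonadjacent. If $Z$ is a clique, it contains at most one of them. So $v\notin Z$ for at least half of all pairs.

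Now let $Z=\Gamma(u)$, and consider a group with $u\notin\sigma$. Suppose $u$ were adjacent to two of its vertices, $v$ and $v'$. Then $\sigma\cup\{u\}$ would consist of common neighbors of $v$ and $v'$, and would be a clique by (G2). Adding $v$ would give a clique of size $N+1$, contrary to (G1). Hence $v\notin Z$ for at least half of the pairs in each such group.

It remains to show that these groups contain at least half of all pairs. For this it is enough that at least half of the chambers containing $R$ avoid $u$. Given a chamber $b\supseteq R\cup\{u\}$, use (G3) to replace $u$ by a vertex $u'$. The resulting chamber $b'$ avoids $u$, and it contains $R$ because $u\notin R$. By (G1), $u'$ is the unique vertex of $b'$ not adjacent to $u$. Thus $b$ can be recovered from $b'$, so the map $b\mapsto b'$ is injective. ∎
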